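# On the size of Bayesian models of Dempster's rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study a general form of the probabilistic approximation problem. Each of $k$ belief functions on a frame of $n$ elements is transformed, separately and in an arbitrary way, into a probability on an auxiliary set $\Omega$. These probabilities are multiplied and normalized. For all combinable inputs, the result must agree with Dempster's sum on one given hypothesis, up to an error $\varepsilon$. We ask how large $\Omega$ has to be for the worst hypothesis, when $k\ge2$ and $0<\varepsilon<1/2$ are fixed. If each source is Bayesian on some coarsening of the frame, we prove that the answer is $\exp(n^{k/(k+1)+o(1)})$. For arbitrary sources it lies between $\exp(n^{k/(k+1)-o(1)})$ and $\exp(O(n^{1-1/(8k)}))$. The lower bound holds even when the posterior is only required to lie within $\varepsilon$ of the interval between belief and plausibility.

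**Index Terms**

Theory of evidence, belief function, Dempster's rule, probabilistic approximation, Bayesian model, postselection, uniform convexity.

## I. INTRODUCTION

The *theory of evidence* [19] represents a body of evidence by a *belief function* (b.f.) and pools independent sources by *Dempster's rule* [9]. Since Bayes' rule is a special case of Dempster's, it is natural to ask whether the more general calculus can be replaced by the simpler one.

Many replacements have been proposed. Smets' *pignistic transformation* [21] divides each mass evenly among the points of its focal element. Voorbraak [24] showed that the *relative plausibility* of singletons stands in perfectly for a b.f. in any combination with a probability. Cobb and Shenoy [7] argued, on the basis of such translations, that the two calculi have roughly the same expressive power. On the other side, Dempster's original construction realizes the rule exactly as Bayesian conditioning on a product space (see also Hummel and Landy [15]). That space has up to $2^{nk}$ states for $k$ sources on a frame of size $n$.

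In his geometric approach to the theory, Cuzzolin [8, Section VII-A] proposed to judge an approximation by its behavior under combination: it should give nearly the same results as the original b.f. when pooled with any further evidence. He also stressed that one should first ask in which space the approximation is to be sought. We take the worst-case form of his criterion and leave the space free. Any transformation and any set of hidden states is allowed. The problem is then to find how many states are needed.

We solve this problem, up to logarithmic factors in the exponent, for a fixed number $k\ge 2$ of sources that are Bayesian on coarsenings of the frame. The number of states is $\exp(n^{k/(k+1)+o(1)})$, for instance $\exp(n^{2/3+o(1)})$ for two sources. With markedly fewer states, a Bayesian model is asymptotically no better in the worst case than the constant answer $1/2$. For $k$ arbitrary sources the same lower bound holds, and we construct models with $\exp(O(n^{1-1/(8k)}))$ states. Our constructions are tailored to one hypothesis and to the position of each source. The lower bound allows both kinds of tailoring.

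The obstacle is neither computation nor description length. Orponen [17] proved that exact combination is #P-complete, but we put no computational restriction on the transformations. Methods that reduce the number of focal elements, such as Tessem's [23], keep Dempster's rule. Plausibility functions even have approximate descriptions of polynomial length, whose size was studied by Chierichetti *et al.* [6]. What is expensive is the requirement that sources be pooled by multiplication.

The closest mathematical work is in communication complexity. For two sources, our models are essentially private-coin protocols with postselection, with no bound on the probability of the conditioning event; Göös, Pitassi and Watson [13] survey such classes. The lower bounds for set disjointness of Razborov [18], Braverman and Moitra [5], and Göös and Watson [14] do not apply directly, because postselection makes a single disjointness problem easy. Bouland *et al.* [4] proved sign-rank lower bounds for gapped majorities of other problems. Our hard instances are gapped majorities too, and a bound $\exp(n^c)$ for some small $c>0$ may well be obtainable by their methods. To our knowledge, the exponent $k/(k+1)$, the matching construction, the general upper bound and the main analytic estimate (Lemma 1) are new. Borrowed ideas are credited where they are used.

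After recalling the basic notions (Section II), we define Bayesian models and state the main theorem (Section III). Section IV contains two analytic tools, from which the lower bound is derived in Section V. The upper bounds are proved in Section VI. Section VII gives consequences for probabilistic and possibilistic approximation.

## II. THE THEORY OF EVIDENCE

### A. Belief functions

Let $\Theta$ be a *frame* with $n$ elements. Logarithms are natural, $[h]=\{1,\dots,h\}$, and $\subset$ allows equality.

*Definition 1:* A *basic probability assignment* is a probability distribution $m_b$ on the non-empty subsets of $\Theta$. If $S$ is a random set with law $m_b$, the associated *belief* and *plausibility* functions are
$$b(A)=\Pr[S\subset A],\qquad pl_b(A)=\Pr[S\cap A\ne\emptyset].$$
The sets of positive mass are the *focal elements* of $b$.

A b.f. is *Bayesian* if its focal elements are singletons, and *vacuous* if its only focal element is $\Theta$. We denote by $\mathcal B$ the set of all b.f.s on $\Theta$, and by $\mathcal D$ the set of those with pairwise disjoint focal elements. A member of $\mathcal D$ is a probability on some coarsening of $\Theta$, extended vacuously to $\Theta$. Such sources arise whenever a sensor gives probabilities for a discretized feature.

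### B. Dempster's rule

*Definition 2:* Given $b_1,\dots,b_k$, draw $S_1,\dots,S_k$ independently from their basic probability assignments, and let
$$I=S_1\cap\dots\cap S_k,\qquad Z=\Pr[I\ne\emptyset].$$
The b.f.s are *combinable* if $Z>0$. Their *Dempster's sum* $b=b_1\oplus\dots\oplus b_k$ is then given by the law of $I$ conditioned on $I\neq\emptyset$.

For Bayesian b.f.s this is the normalized pointwise product, that is, Bayes' rule for independent sources.

## III. BAYESIAN MODELS OF DEMPSTER'S RULE

### A. Accurate and consistent models

*Definition 3:* Let $\mathcal C$ be $\mathcal B$ or $\mathcal D$, and let $H\subset\Theta$ be a hypothesis. A *Bayesian model* of size $r$ for $k$ sources consists of a set $\Omega$ of $r$ states, an event $\hat H\subset\Omega$, and arbitrary maps $T_1,\dots,T_k$ from $\mathcal C$ to the probabilities on $\Omega$. Its *posterior*
$$\hat p=\frac{\sum_{\omega\in\hat H}\prod_i T_i(b_i)(\omega)}{\sum_{\omega\in\Omega}\prod_i T_i(b_i)(\omega)}\tag{1}$$
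must be defined for all combinable $b_1,\dots,b_k\in\mathcal C$. Write $b=b_1\oplus\dots\oplus b_k$. The model is

- *$\varepsilon$-accurate* if always $|\hat p-b(H)|\le\varepsilon$;
- *$\varepsilon$-consistent* if always $b(H)-\varepsilon\le\hat p\le pl_b(H)+\varepsilon$.

We denote by $r_{acc}(\mathcal C)$ and $r_{con}(\mathcal C)$ the least size of such a model, maximized over $H$.

A prior on $\Omega$ can be absorbed in $T_1$. Consistency is a weak demand: it is met by reproducing belief, plausibility, or pignistic probability.

### B. Examples

Dempster's construction takes as states the tuples $(S_1,\dots,S_k)$ with non-empty intersection, and lets $T_i(b)$ be proportional to $m_b(S_i)$. The event $\hat H$ is $\{I\subset H\}$. This model is exact and has size at most $2^{nk}$.

At the other extreme, the criterion of [8] compares $b\oplus b'$ with $p\oplus b'$, where $p$ is a probability on $\Theta$ approximating $b$. By Voorbraak's theorem, $b'$ can be replaced in $p\oplus b'$ by its relative plausibility. This is therefore a model with $k=2$ and $\Omega=\Theta$.

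It matters that $\Omega$ is left free. Let two sources each assign mass $1/2$ to $\{*\}$ and mass $1/2$ to $\Theta\setminus\{*\}$. Their sum gives $*$ belief and plausibility $1/2$, while the product of their relative plausibilities gives it probability $1/n$. This particular failure disappears on passing to a binary frame. The question is whether some choice of hidden states repairs all failures at once.

### C. The main result

*Theorem 1:* Fix $k\ge2$ and $0<\varepsilon<1/2$. There is a constant $C=C(k,\varepsilon)$ such that, for all large $n$,
$$\frac{n^{k/(k+1)}}{C\log^3n}\le\log r_{con}(\mathcal D)\le\log r_{acc}(\mathcal D)\le C\,n^{k/(k+1)}\log n,$$
$$\frac{n^{k/(k+1)}}{C\log^3n}\le\log r_{con}(\mathcal B)\le\log r_{acc}(\mathcal B)\le C\,n^{1-1/(8k)}.$$

The middle inequalities are immediate. The lower bounds follow from Theorem 2, and the upper bounds are Theorems 3 and 4.

## IV. TWO ANALYTIC TOOLS

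### A. A Cauchy estimate for products

Let $\xi_1,\dots,\xi_k\in\{0,1\}^s$ be random strings generated as follows. Each of the $s$ positions independently receives one of these *types*:

- *private to $i$*, with probability $1/(k+1)$ for each $i$: the bit of $\xi_i$ is a fair coin, and the other bits are $0$;
- *shared*, with probability $\theta$: all $k$ bits are independent fair coins;
- *blank*, with probability $1/(k+1)-\theta$: all bits are $0$.

Given the types, the strings are independent. This device comes from Bar-Yossef *et al.* [2]. For real functions $u_1,\dots,u_k$ on $\{0,1\}^s$, the expectation
$$g(\theta)=\mathbb E\prod_iu_i(\xi_i)=\sum_j g_j\theta^j$$
is a polynomial in $\theta$. We shall bound all its coefficients by a single value at a positive point.

We use the uniform convexity inequality of Ball, Carlen and Lieb [1]. For $0<\kappa\le1$, in any space $L^{1+\kappa}$,
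$$\|v\|^2+\kappa\|w\|^2\le\Big(\frac{\|v+w\|^{1+\kappa}+\|v-w\|^{1+\kappa}}2\Big)^{2/(1+\kappa)}.\tag{2}$$

*Lemma 1:* Let $K=k2^{k+1}$. There is a constant $C_k$ such that, if all $u_i$ take values in $[0,1]$, $0<\kappa\le1$ and $0<K\rho\le1/(k+1)$, then
$$\sum_j|g_j|\rho^j\le\exp\big(C_ks\rho^2/\kappa\big)\,g(K\rho)^{1/(1+\kappa)}.$$

*Proof:* Write $\|g\|_\rho$ for the left side. For a vector $\tau$ of types, let $\|u_i\|_\tau$ be the $L^{1+\kappa}$ norm of $u_i$ under the law of $\xi_i$ given $\tau$. Put
$$\Phi_s(u)=\mathbb E_\tau\prod_i\|u_i\|_\tau,$$
where $\tau$ is drawn with $\theta=K\rho$. We prove by induction on $s$, for *arbitrary real* $u_i$, that
$$\|g\|_\rho\le(1+C_k\rho^2/\kappa)^s\,\Phi_s(u).\tag{3}$$
This suffices. Indeed, if $0\le u_i\le1$, then $\prod_i\|u_i\|_\tau\le\mathbb E[\prod_iu_i\mid\tau]^{1/(1+\kappa)}$, and Jensen's inequality gives $\Phi_s(u)\le g(K\rho)^{1/(1+\kappa)}$.

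For $s=0$, (3) is an equality. For $s\ge1$, let $u_i^0,u_i^1$ be obtained by fixing the last bit of $u_i$, and put
$$\bar u_i=(u_i^0+u_i^1)/2,\qquad d_i=\bar u_i-u_i^0.$$
Write $g[\cdot]$ for the polynomial of a tuple of functions on $s-1$ positions. It is linear in each function. Conditioning on the last type and telescoping $g[\bar u]-g[u^0]$, we get
$$g=\frac1{k+1}\Big(g[u^0]+\sum_ig[u_1^0,\dots,\bar u_i,\dots,u_k^0]\Big)+\theta\sum_ig[\bar u_1,\dots,\bar u_{i-1},d_i,u^0_{i+1},\dots,u_k^0].$$
Apply the triangle inequality and the induction hypothesis to each term. Then fix the types $\tau$ of the first $s-1$ positions, and set
$$A_i=\|u_i^0\|_\tau,\quad M_i=\|\bar u_i\|_\tau,\quad D_i=\|d_i\|_\tau,\quad B_i=\Big(\frac{\|u_i^0\|_\tau^{1+\kappa}+\|u_i^1\|_\tau^{1+\kappa}}2\Big)^{1/(1+\kappa)}.$$
With $A=\prod_iA_i$, define
$$X=\frac1{k+1}\Big(A+\sum_iM_i\prod_{j\ne i}A_j\Big)+\rho\sum_iD_i\prod_{j<i}M_j\prod_{j>i}A_j,$$
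$$Y=\frac1{k+1}\Big(A+\sum_iB_i\prod_{j\ne i}A_j\Big)+K\rho\Big(\prod_iB_i-A\Big).$$
Since $\mathbb E_\tau Y=\Phi_s(u)$, it remains to show that $X\le(1+C_k\rho^2/\kappa)Y$.

If some $B_i=0$, both sides vanish. Otherwise, by homogeneity, assume that every $B_i=1$. Then $D_i\le1$, and (2) gives $M_i\le1-\kappa D_i^2/2$. Also $A_i\le M_i+D_i\le1+D_i\le2$. With $D=\max_iD_i$, the last sum in $X$, including its factor $\rho$, is at most $K\rho D/2$.

If $A\le1/2$, the last term of $Y$ is at least $K\rho/2$, so $X\le Y$.

If $A>1/2$, every product $\prod_{j\ne i}A_j$ is at least $1/4$. Since $K\rho\le1/(k+1)$, it follows that $Y\ge1/8$. Moreover $A-1\le(1+D)^k-1\le2^kD$. Hence
$$X-Y\le K\big(2^k+\tfrac12\big)\rho D-\frac{\kappa D^2}{8(k+1)}\le2(k+1)K^2\big(2^k+\tfrac12\big)^2\,\frac{\rho^2}{\kappa}.$$
This proves the required inequality, and therefore (3). ■

### B. Matching moments

Moment matching is a standard source of lower bounds for counting distinct values; see Wu and Yang [25]. The following version uses nodes like those of Špalek [22].

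*Lemma 2:* Let $0<\delta<1$ and $M=8/\delta$. For every integer $L\ge1$ there are finitely supported probabilities $\nu_0,\nu_1$ on $[0,ML^2]$ which have the same moments up to order $L$ and satisfy
$$\nu_0(\{0\})\ge1-\delta,\qquad\nu_1([1,\infty))=1.$$

*Proof:* Take the nodes $t_0=1$ and $t_j=Mj^2$ for $j\in[L]$. Lagrange interpolation gives $P(0)=\sum_{j=0}^Lw_jP(t_j)$ for every polynomial $P$ of degree at most $L$. For $j\ge1$,
$$|w_j|=\frac1{Mj^2-1}\prod_{l\in[L]\setminus\{j\}}\frac{l^2}{|l^2-j^2|}=\frac1{Mj^2-1}\cdot\frac{2\,(L!)^2}{(L-j)!\,(L+j)!}\le\frac4{Mj^2}.$$
Thus $\sum_{j\ge1}|w_j|<7/M<\delta$, and $w_0=1-\sum_{j\ge1}w_j>0$.

The signed measure with mass $1$ at $0$ and mass $-w_j$ at $t_j$ annihilates polynomials of degree at most $L$. Its positive and negative parts have the same total mass, which is at most $1+\delta$. Let $\nu_0$ and $\nu_1$ be these two parts, normalized. ■

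## V. THE LOWER BOUND

The lower bound does not depend on near-total conflict, or on any difference between belief and plausibility on the hypothesis.

*Theorem 2:* Fix $k\ge2$, $0<\gamma<1/4$ and $0<\varepsilon_0<1/2$. For all large $n$ there are a singleton $H\subset\Theta$ and a finite family $\mathcal F\subset\mathcal D$ with the following properties.

1) Any $k$ members of $\mathcal F$ have $Z\ge\gamma2^{-k}$, and their sum $b$ satisfies $b(H)=pl_b(H)$.

2) Let $T_1,\dots,T_k$ map $\mathcal F$ to probabilities on $\Omega$, and let $\hat H\subset\Omega$. Suppose that the posterior (1) is defined and at least $1-\varepsilon_0$ whenever $b(H)\ge1-2\gamma$, and is defined and at most $\varepsilon_0$ whenever $b(H)\le2\gamma$. Then
$$\log|\Omega|\ge n^{k/(k+1)}/(C\log^3n),\qquad C=C(k,\gamma,\varepsilon_0).$$

Taking $\gamma=(1-2\varepsilon)/8$ and $\varepsilon_0=\varepsilon+2\gamma$ gives the lower bounds of Theorem 1. The proof occupies the rest of this section. We construct two distributions of inputs on which Dempster's rule gives opposite answers, and show that no single state of a small model can tell them apart.

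### A. Sources on a grid

Let $N=n-1$, $\Theta=[N]\cup\{*\}$ and $H=\{*\}$. The integer $h$ will be chosen below. A *labelling* is a map $a:[N]\to\{0,1,\dots,h\}$. It defines a b.f. $b_a\in\mathcal D$ whose masses are proportional to

- $1/h$ on each non-empty set $a^{-1}(j)$, for $j\in[h]$;
- $\gamma^{1/k}$ on $\{*\}$.

These b.f.s form $\mathcal F$.

Given labellings $a_1,\dots,a_k$, call a *cell* $c\in[h]^k$ *occupied* if some $x\in[N]$ has $a_i(x)=c_i$ for all $i$. Let $f$ be the fraction of the $R=h^k$ cells that are occupied. Dempster's rule gives
$$b(H)=pl_b(H)=\frac{\gamma}{\gamma+f}.$$
Each normalizing constant of a $b_a$ is at most $2$, so $Z\ge\gamma2^{-k}$. This proves part 1. Moreover, $b(H)\ge1-2\gamma$ on the event $G_0=\{f\le\gamma^2\}$, and $b(H)\le2\gamma$ on the event $G_1=\{f\ge1/2\}$.

### B. Two distributions of labellings

Choose a constant $\delta\le1/16$ such that $2(2\delta)^{\gamma^2/2}\le e^{-1}$. Let $M=8/\delta$, $\Lambda=2^{k+2}$ and $\alpha=1/(4k)$. Put
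$$L=\lceil4\log N\rceil,\qquad h=\big\lfloor(c_0N/L^2)^{1/(k+1)}\big\rfloor,\qquad t^*=\Lambda ML^2,\qquad\lambda^*=eKt^*,$$
where $c_0>0$ is a small constant, fixed in Lemma 4.

Given *intensities* $\lambda_c\in[0,\lambda^*]$, one for each cell, let every $x\in[N]$ independently receive a type, and then labels, as follows.

- *Private $(i,j)$*, with probability $\alpha/h$ for each $i\in[k]$ and $j\in[h]$. The label $a_i(x)$ is $j$ or $0$ by a fair coin. The other labels are $0$.
- *Shared $c$*, with probability $\lambda_c/N$ for each cell $c$. Each $a_i(x)$ is $c_i$ or $0$ by an independent fair coin.
- *Background*, with probability $1/N$. Independently for each $i$, the label $a_i(x)$ is $0$ with probability $1/2$, and is otherwise uniform in $[h]$.
- *Blank* otherwise. All labels are $0$.

Since $R\lambda^*/N=O(1/h)$, the blank type has probability at least $1/2$ for large $n$.

Take $\nu_0,\nu_1$ from Lemma 2. For $v\in\{0,1\}$, let $\mu_v$ be the law of a variable which equals $\lambda^*$ with probability $\delta$, and otherwise equals $\Lambda$ times a sample from $\nu_v$. Let $P_v$ be the law of the labellings when the intensities are independent with law $\mu_v$. We write $\mathbb E_v$ for its expectation.

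*Lemma 3:* For large $n$, $P_v(G_v)\ge1-2e^{-R}$ for $v=0,1$.

*Proof:* As $k\ge2$, an occupied cell either has non-zero intensity or is occupied by a background element. Under $P_0$, each intensity is non-zero with probability at most $2\delta$. So at least $\gamma^2R/2$ of them are non-zero with probability at most $2^R(2\delta)^{\gamma^2R/2}\le e^{-R}$. The number of background elements reaches $j=\lceil\gamma^2R/2\rceil$ with probability at most $1/j!\le e^{-R}$.

Under $P_1$, all intensities are at least $\Lambda$. Given the intensities, each element occupies any particular cell with probability at least $4/N$, and it occupies at most one cell. A fixed set of at least $R/2$ cells is therefore unoccupied with probability at most $e^{-2R}$. There are at most $2^R$ such sets. ■

### C. Products do not separate the two distributions

*Lemma 4:* If $c_0$ is small enough, then for all functions $u_i$ from labellings to $[0,1]$, the product $U=\prod_iu_i(a_i)$ satisfies
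$$|\mathbb E_1U-\mathbb E_0U|\le O(1/N)\,\mathbb E_0U+O(Re^{-R}).$$
The implied constants do not depend on the $u_i$.

*Proof:* We change the law of one intensity at a time. Fix a cell $c$ and the intensities of all other cells.

Split off from the blank type a subtype of probability $\alpha/h-\lambda_c/N$, which is non-negative for large $n$. Call an element *local* if it has this subtype, or is private $(i,c_i)$ for some $i$, or is shared $c$. The number $s$ of local elements is binomial, with mean
$$\sigma=(k+1)\alpha N/h\ge RL^2/(4c_0).\tag{4}$$
The joint law of the set of local elements and the labels of all other elements does not depend on $\lambda_c$. Condition on these data.

On the local elements, $a_i$ takes only the values $0$ and $c_i$. The labels there follow exactly the law of Section IV-A, with $\theta=\lambda_c/\sigma$. The conditional expectation of $U$ is thus $g(\lambda_c/\sigma)$, for a polynomial $g$ to which Lemma 1 applies.

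Set $\rho=et^*/\sigma$ and $\kappa=L/(8R)$. For large $n$ these values are admissible, and $K\rho=\lambda^*/\sigma$. The atoms of $\mu_0$ and $\mu_1$ at $\lambda^*$ cancel. Their remaining parts lie in $[0,t^*]$ and have equal moments up to order $L$. Hence
$$\Delta\doteq\Big|\int g(\lambda/\sigma)\,d(\mu_0-\mu_1)(\lambda)\Big|\le\sum_{j>L}|g_j|(t^*/\sigma)^j\le e^{-L}\sum_j|g_j|\rho^j.$$

Suppose that $s\le2\sigma$. By (4),
$$C_ks\rho^2/\kappa\le16e^2C_k\Lambda^2M^2L^3R/\sigma\le64e^2C_k\Lambda^2M^2c_0L.$$
We fix $c_0$ so that this is at most $L/4$. For $y\in[0,1]$ we also have
$$y^{1/(1+\kappa)}\le e^{L/4}y+e^{-R},$$
as one sees by treating $y\ge e^{-2R}$ and $y<e^{-2R}$ separately. Lemma 1 now yields
$$\Delta\le e^{-L/2}g(\lambda^*/\sigma)+e^{-R}\le N^{-2}g(\lambda^*/\sigma)+e^{-R}.$$
The event $s>2\sigma$ has probability at most $e^{-\sigma/3}\le e^{-R}$, by Chernoff's bound, and on it $\Delta\le1$.

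Remove the conditioning. Let $E_0,E_1,E_*$ be the expectations of $U$ when $\lambda_c$ has law $\mu_0$, has law $\mu_1$, or equals $\lambda^*$. Both laws put mass $\delta$ at $\lambda^*$, so $\delta E_*\le\min(E_0,E_1)$. Therefore
$$|E_0-E_1|\le\frac{\min(E_0,E_1)}{\delta N^2}+2e^{-R}.$$
This inequality survives averaging over the other intensities. Applying it to the $R\le N$ cells in turn gives, for $v=0,1$,
$$\mathbb E_vU\le\Big(1+\frac1{\delta N^2}\Big)^R\big(\mathbb E_{1-v}U+2Re^{-R}\big).$$
The lemma follows. ■

### D. Products of large functions are large

The additive error in Lemma 4 cannot simply be discarded. The denominator of (1) may be arbitrarily small, so a very small product may still determine the posterior. To exclude this we need an inequality of reverse hypercontractive type, in the sense of Borell [3] and Mossel, Oleszkiewicz and Sen [16].

Let $P^\circ$ be the law of the labellings when all intensities are zero. Let $\pi$ be the law of a single labelling under $P^\circ$. It is the same for all sources, and it has full support.

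*Lemma 5:* There is a constant $C'=C'(k)$ such that, for large $n$ and all functions $u_i$ with values in $(0,1]$,
$$\mathbb E^\circ\prod_iu_i(a_i)\ge\prod_i(\mathbb E_\pi u_i)^{C'\log N}.$$

*Proof:* Let $\xi_i(x)$ indicate that $a_i(x)\ne0$. Given all these indicators, the non-zero labels are independent and uniform. Averaging over them, we may assume that $u_i$ depends only on $\xi_i$.

Consider one element $x$, and the vector $\xi=(\xi_1(x),\dots,\xi_k(x))$. The zero vector and each unit vector have probability at least $\alpha/2$. Every vector has probability at least $2^{-k}/N$. Each coordinate has the same mean $\eta\in[\alpha/2,1/2]$.

We claim that for $q=c_1/\log N$, with $c_1=c_1(k)$ small enough, all positive functions $\phi_i$ on $\{0,1\}$ satisfy
$$\mathbb E\prod_i\phi_i(\xi_i)\ge\prod_i\big(\mathbb E\,\phi_i(\xi_i)^q\big)^{1/q}.\tag{5}$$
Both sides are homogeneous, so write $\phi_i(\xi_i)=\exp(t_i(\xi_i-\eta))$. Put $t=\max_i|t_i|$ and $c_2=\alpha^2/(6k)$. We may assume $q\le c_2$.

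*Case $qt\le c_2$.* The variable $W=\sum_it_i(\xi_i-\eta)$ has mean zero. Its values at the zero vector and at some unit vector differ by $t$. Hence $\mathbb E|W|\ge\alpha t/2$ and $\mathbb EW_+\ge\alpha t/4$. The function $\psi(y)=e^y-1-y$ is non-negative, and is convex and increasing for $y\ge0$. Thus
$$\mathbb Ee^W=1+\mathbb E\psi(W)\ge1+\psi(\alpha t/4)\ge\cosh(\alpha t/4).$$
Since $\log\cosh y\ge\min(y,y^2)/3$ for $y\ge0$, the logarithm of the left side of (5) is at least $(\alpha^2/48)\min(t,t^2)$. By Hoeffding's lemma, that of the right side is at most $kqt^2/8\le(\alpha^2/48)\min(t,t^2)$.

*Case $qt>c_2$.* Rescale so that every $\phi_i$ has maximum $1$. The left side of (5) is then at least $2^{-k}/N$. On the right side all factors are at most $1$, and one of them is at most
$$\big(1-\tfrac\alpha2(1-e^{-c_2})\big)^{1/q}.$$
This is at most $2^{-k}/N$ if $c_1$ is small enough. The claim follows.

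Applying (5) successively to the $N$ independent elements gives $\mathbb E^\circ\prod_iu_i\ge\prod_i(\mathbb E_\pi u_i^q)^{1/q}$. Finally, $u_i^q\ge u_i$. ■

### E. Centering the model

The last step has a geometric meaning. Combination with a fixed positive probability is a projective transformation of the probability simplex. We use it to move the barycenter of the image of each $T_i$ to the center of the simplex. This is a non-negative counterpart of Forster's rescaling for sign-rank [12].

*Proof of Theorem 2, part 2:* Let $r=|\Omega|$, and fix $\varepsilon_1\in(\varepsilon_0,1/2)$. Since $\mathcal F$ is finite, we may perturb the maps so that all $T_i(b_a)(\omega)$ are positive, at the cost of replacing $\varepsilon_0$ by $\varepsilon_1$.

Sinkhorn's theorem [20] states that the rows and columns of a positive matrix can be rescaled to have any prescribed positive sums with the same total. Apply it to the matrix $(T_i(b_a)(\omega))_{a,\omega}$, with row sums $\pi(a)$ and column sums $1/r$. Dividing row $a$ by $\pi(a)$ gives positive functions $u_{i,\omega}$ such that
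$$\sum_\omega u_{i,\omega}(a)=1,\qquad\mathbb E_\pi u_{i,\omega}=1/r.$$
Put $U_\omega=\prod_iu_{i,\omega}(a_i)\le1$. The row factors cancel in (1). Hence there are constants $\beta_\omega>0$ with
$$\hat p=\frac{\sum_{\omega\in\hat H}\beta_\omega U_\omega}{\sum_{\omega\in\Omega}\beta_\omega U_\omega}.\tag{6}$$

Suppose that $kC'\log N\cdot\log r\le R/4$. Under $P_0$, all intensities vanish with probability at least $(1-2\delta)^R\ge e^{-R/4}$. Lemma 5 then gives
$$\mathbb E_0U_\omega\ge e^{-R/2}\qquad\text{for every }\omega.$$
The additive errors in Lemmas 3 and 4 are negligible in comparison. So, uniformly over models and states,
$$\mathbb E_v[U_\omega\mathbf 1_{G_v}]=(1+o(1))\,\mathbb E_0U_\omega,\qquad v=0,1.$$

We have $\hat p\ge1-\varepsilon_1$ on $G_0$ and $\hat p\le\varepsilon_1$ on $G_1$. Multiply these inequalities by the denominator of (6), and integrate them over $G_0$ and $G_1$ against $P_0$ and $P_1$ respectively. We obtain
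$$1-\varepsilon_1-o(1)\le\frac{\sum_{\omega\in\hat H}\beta_\omega\mathbb E_0U_\omega}{\sum_{\omega\in\Omega}\beta_\omega\mathbb E_0U_\omega}\le\varepsilon_1+o(1),$$
which is impossible for large $n$.

Thus $\log r>R/(4kC'\log N)$. Since $R$ has order $(n/\log^2n)^{k/(k+1)}$, the theorem follows. ■

## VI. THE UPPER BOUNDS

### A. Positive forms and protocols

*Definition 4:* A *positive form* of size $r$ is a function
$$F(b_1,\dots,b_k)=\sum_{\omega=1}^r\prod_if_{i,\omega}(b_i),\qquad f_{i,\omega}\ge0.$$

Sizes add under sums and multiply under products.

Let $F^+,F^-$ be positive forms with $F^++F^->0$ on combinable tuples. They define a Bayesian model with posterior $F^+/(F^++F^-)$. Its states are the terms of the two forms, $\hat H$ consists of the terms of $F^+$, and $T_i(b)$ is the normalized vector $(f_{i,\omega}(b))_\omega$. This vector is non-zero, because every b.f. is combinable with vacuous ones.

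We describe positive forms by *protocols*. Each source draws its set $S_i$, and an independent public random variable may also be drawn. The sources then speak in turn. A message may depend on the speaker's $b_i$ and $S_i$, on the public variable, and on earlier messages. By independence, the probability of a given transcript (including the public variable) is a form of size one. So the probability of any outcome is a form whose size is at most the number of transcripts.

Both constructions below average such protocols over lists of elements of $\Theta$. The weights of the lists are themselves positive forms.

### B. Sources with disjoint focal elements

*Theorem 3:* For every $k\ge2$, $H\subset\Theta$ and $\varepsilon>0$ there is an $\varepsilon$-accurate model for $\mathcal D$ of size $\exp(O_k(n^{k/(k+1)}\log n))$. The size bound does not depend on $\varepsilon$.

*Proof:* We may assume $\varepsilon<1$. Let $h=\lceil n^{1/(k+1)}\rceil$, and call a focal element *large* if it has more than $n/h$ elements. A member of $\mathcal D$ has fewer than $h$ large focal elements. Number them by a fixed rule.

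A *list* $W$ specifies, for each $c\in[h]^k$ and each $A\in\{H,\Theta\setminus H\}$, either nothing or one element of $A$. There are at most $J=(n+1)^{2h^k}$ lists. A list is *valid* if every element entered under $c$ lies in the $c_i$-th large focal element of $b_i$, for all $i$. A valid list is *complete* if it has an entry for each pair $(c,A)$ that admits one. Let $|W|$ be the number of entries. The weight
$$F_W=(J/\varepsilon)^{|W|}\,\mathbf 1[W\text{ is valid}]$$
is a form of size one. If the complete lists have total weight $w$, then $w>0$ and the other lists have total weight at most $\varepsilon w$.

Given $W$, the sources say whether their sets are large, and proceed as follows.

- If some set is not large, the first source with such a set names its elements. The others say which of these they hold, and so $I$ becomes known. The outcome is "conflict" if $I=\emptyset$, it is $+$ if $\emptyset\ne I\subset H$, and it is $-$ otherwise.
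- If all sets are large, the sources announce their numbers $c_i$. The outcome is $-$ if $W$ has an entry for $(c,\Theta\setminus H)$. Otherwise it is $+$ if $W$ has an entry for $(c,H)$, and "conflict" if it has neither.

For a complete list, the outcome is always the one determined by $I$ as in the first case. For any valid list, an outcome other than "conflict" implies $I\ne\emptyset$. Therefore the forms $F^\pm=\sum_WF_W\Pr[\pm\mid W]$ satisfy
$$F^+=wZ\,b(H)+e^+,\qquad F^-=wZ\,(1-b(H))+e^-,$$
with $e^\pm\ge0$ and $e^++e^-\le\varepsilon wZ$. The posterior is thus within $\varepsilon$ of $b(H)$.

Counting lists and transcripts, the logarithm of the size is $O_k((h^k+n/h)\log n)$. ■

The proof explains the exponent: the model pays $h^k$ for the cells of a grid, and $n/h$ for naming a small focal element. Theorem 2 shows that this balance is optimal up to logarithmic factors.

### C. Arbitrary sources

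For overlapping focal elements there is no grid to list. Instead, we weight the lists so that no further element would add much to the probability of meeting $I$. The weighting is modelled on volume sampling [10].

We also use the Loomis–Whitney inequality for product probability spaces [11]. If $B$ is an event in a product of $k$ spaces and $B^{(i)}$ is its projection forgetting coordinate $i$, then $\Pr[B]^{k-1}\le\prod_i\Pr[B^{(i)}]$.

*Lemma 6:* Fix $k\ge2$ and $0<\delta\le1/2$, and let $A\subset\Theta$. There is a family of positive forms $F_W$, each with a protocol that may exhibit an element of $I\cap A$, such that:

1) on combinable tuples, $F=\sum_WF_W$ is positive;

2) if $W$ is drawn with probability $F_W/F$, then with probability at most $(2k+2)\delta Z$ the set $I\cap A$ is non-empty and no element of it is exhibited;

3) the total size of the forms, and the number of transcripts of each protocol, are $\exp(O_{k,\delta}(n^{1-1/(8k)}))$.

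*Proof:* Keep the original value of $Z$, but replace each $S_i$ by $S_i\cap A$. Then $I$ is replaced by $I\cap A$, and $\Pr[I\ne\emptyset]\le Z$. Put
$$h=\lceil n^{1/(8k-1)}\rceil,\qquad s=\lceil n/h\rceil,\qquad\beta=\delta/h,\qquad t=\lceil4h^{4k-1}\delta^{-2k}\rceil.$$
For $y\in\Theta$ and $V\subset\Theta$, define
$$p_i(y)=\Pr[y\in S_i],\qquad w(y)=\prod_ip_i(y),\qquad z(y\mid V)=\Pr[y\in I,\ I\cap V=\emptyset].$$
The function $z(y\mid V)$ is non-increasing in $V$. Summing over the traces $S_i\cap V$ shows that it is a form of size at most $2^{k|V|}$.

*The weights.* The form
$$\zeta=\frac1{nt}\sum_{y\in\Theta}\prod_ipl_{b_i}(\{y\})$$
has size $n$ and satisfies $0<\zeta\le Z/t$ on combinable tuples. Let $\ell=\lceil\log_2(n(t+1))\rceil$. Give a sequence $W=(x_1,\dots,x_u)$ of elements of $\Theta$ the weight
$$F_W=\prod_{j=1}^u\big(z(x_j\mid\{x_1,\dots,x_{j-1}\})+\zeta\big)^\ell.$$
Our family consists of the sequences of length $t$, so part 1 holds. Let $F'$ be the total weight of the sequences of length $t+1$.

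In any sequence, the numbers $z(x_j\mid\{x_1,\dots,x_{j-1}\})$ are probabilities of disjoint events, with sum at most $Z$. So a sequence of length $t+1$ has a factor at most $(2Z/t)^\ell$. Deleting the corresponding element does not decrease the other factors. Each shorter sequence arises in at most $n(t+1)$ ways, whence
$$F'\le n(t+1)(2Z/t)^\ell F\le(4Z/t)^\ell F.$$
On the other side, with $z^*(W)=\max_yz(y\mid W)$, we have $F'\ge\sum_WF_Wz^*(W)^\ell$. Jensen's inequality gives
$$\mathbb E_W\,z^*(W)\le4Z/t.\tag{7}$$

*The protocol.* Let $V$ consist of the elements of $W$ together with $s$ public, independent, uniform elements of $\Theta$. Each source reveals $S_i\cap V$. If $I\cap V\neq\emptyset$, an element of $I$ has been exhibited.

Otherwise let $D_i=V\cap\bigcap_{j\ne i}S_j$, which is now known to all. Treating $D_i$ as fixed, source $i$ computes
$$q_i(y)=\Pr[y\in S_i',\ S_i'\cap D_i=\emptyset],$$
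where $S_i'$ is a fresh copy of $S_i$. Call $y$ *rare* for $i$ if $q_i(y)<\beta p_i(y)$. Source $i$ then names

(a) the first $2s$ elements of $S_i$ (all of them, if there are fewer), in a fixed order of $\Theta$ along which $p_i$ is non-decreasing;

(b) all the elements of $S_i$ that are rare for $i$, provided there are at most $s$ of them.

Finally, every source says which named elements it holds.

If $I\ne\emptyset$ and nothing is exhibited, then $I\cap V=\emptyset$ and one of the following three cases occurs.

*Case 1: some $S_i$ has more than $s$ rare elements.* Fix $V$ and the sets $S_j$ for $j\ne i$, and put $\chi=\Pr[S_i\cap D_i\ne\emptyset]$. Since $p_i(y)\le q_i(y)+\chi$, every rare $y$ has $q_i(y)\le2\beta\chi$. Markov's inequality shows that
$$\Pr[S_i\cap D_i=\emptyset\text{ and }S_i\text{ has more than }s\text{ rare elements}]\le2\beta\chi n/s\le2\delta\chi.$$
The mean of $\chi$ is $\Pr[I\cap V\ne\emptyset]\le Z$. Summing over $i$, this case has probability at most $2k\delta Z$.

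*Case 2: some $y\in I$ with $w(y)<\delta Z/h^{2k}$ is named by no source under* (a). Cut the order of source $i$ into at most $h$ consecutive blocks of at most $s$ elements. Let $E_{i,j}$ be the event that $S_i$ has at least $s$ elements in the blocks preceding the $j$-th.

Let $y$ lie in block $j_i$ for source $i$. As $y\in S_i$ was not named, $E_{i,j_i}$ occurs. Markov's inequality gives $\Pr[E_{i,j_i}]\le np_i(y)/s\le hp_i(y)$. The event $\bigcap_iE_{i,j_i}$ therefore has probability at most $h^kw(y)<\delta Z/h^k$. As $y$ varies, at most $h^k$ distinct events arise in this way. This case has probability at most $\delta Z$.

*Case 3: some $y\in I$ with $w(y)\ge\delta Z/h^{2k}$ is rare for no source.* Fix $V$ and $y$, and condition every $S_i$ on containing $y$. The sets remain independent. The event $I\cap V=\emptyset$ now has probability
$$\eta=\frac{z(y\mid V)}{w(y)}\le\frac{h^{2k}z^*(W)}{\delta Z}.$$
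Let $B$ be the event that $I\cap V=\emptyset$ and $y$ is rare for no source. At every point of $B^{(i)}$, the probability over $S_i$ that $I\cap V=\emptyset$ is $q_i(y)/p_i(y)\ge\beta$. Hence $\Pr[B^{(i)}]\le\eta/\beta$, and the Loomis–Whitney inequality gives
$$\Pr[B]\le\eta\,(\eta/\beta^k)^{1/(k-1)}.$$
Multiplying by $w(y)$ removes the conditioning. The contribution of $y$ is thus at most
$$z(y\mid V)\Big(\frac{h^{3k}z^*(W)}{\delta^{k+1}Z}\Big)^{1/(k-1)}.$$
Because of the $s$ random elements of $V$,
$$\mathbb E_V\sum_yz(y\mid V)\le\mathbb E\big[|I|\,e^{-|I|/h}\big]\le hZ.$$
Now average over $W$, using concavity and (7). This case has probability at most
$$hZ\Big(\frac{4h^{3k}}{\delta^{k+1}t}\Big)^{1/(k-1)}\le\delta Z.$$
The three cases together prove part 2.

*The size.* There are $n^t$ forms, each of size at most $(2^{kt}+n)^{\ell t}$. Each protocol has $\exp(O_k(t+s\log n))$ transcripts. The logarithms of these quantities are
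$$O_{k,\delta}\big((t^2+s)\log n\big)=O_{k,\delta}\big(n^{1-1/(8k-1)}\log n\big),$$
which proves part 3. ■

*Theorem 4:* For every $k\ge2$, $H\subset\Theta$ and $\varepsilon>0$ there is an $\varepsilon$-accurate model for $\mathcal B$ of size $\exp(O_{k,\varepsilon}(n^{1-1/(8k)}))$.

*Proof:* Apply Lemma 6 to $A=H$ and to $A=\Theta\setminus H$. Give a pair of sequences the product of their weights, and run both protocols with the same sets $S_i$. The outcome is $-$ if an element of $I\setminus H$ is exhibited. Otherwise it is $+$ if an element of $I\cap H$ is exhibited, and "conflict" if none is.

Let $F^\pm$ be the weighted sums of the probabilities of $\pm$, and let $F$ be the total weight. Put $\eta=(4k+4)\delta$. By Lemma 6, the outcome differs from the one determined by $I$ with probability at most $\eta Z$. It is always "conflict" when $I=\emptyset$. Hence
$$|F^+/F-Z\,b(H)|\le\eta Z,\qquad(1-\eta)Z\le(F^++F^-)/F\le Z.$$
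For $\eta<1$ the posterior is defined and is within $2\eta/(1-\eta)$ of $b(H)$. It remains to choose $\delta$ small enough. ■

This completes the proof of Theorem 1.

## VII. APPLICATIONS

### A. Probabilistic approximation

One might hope to repair a probability transformation by adding a moderate number of hidden variables. In the worst case this gains nothing.

*Corollary 1:* Fix $k\ge2$ and $a<k/(k+1)$, and let $H$ be a singleton. For any sequence of Bayesian models for $k$ sources in $\mathcal D$ with at most $\exp(n^a)$ states, the worst-case distance of $\hat p$ from $[b(H),pl_b(H)]$ is at least $1/2-o(1)$.

*Proof:* By Theorem 2, for each fixed $\varepsilon<1/2$ these models fail to be $\varepsilon$-consistent once $n$ is large. ■

The constant answer $1/2$ already achieves distance at most $1/2$. With $k=2$, the corollary covers every probabilistic approximation on $\Theta$, or on any refinement of polynomial size, under the worst-case form of the criterion of [8]. Letting $k$ grow, it also shows that no bound $\exp(n^a)$ with $a<1$ suffices for every fixed number of sources.

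### B. Possibilistic approximation

A duality between probabilistic and possibilistic approximation is suggested in [8, Section VII-B]. The lower bound holds on both sides of it, when possibility distributions are combined by their product.

*Corollary 2:* Fix $k\ge2$, and let $H$ be a singleton. Let $\Pi_1,\dots,\Pi_k$ map $\mathcal D$ to possibility distributions on $\Omega$, and let $\hat H\subset\Omega$. Suppose that, for combinable inputs, all maximizers of $\prod_i\Pi_i(b_i)(\omega)$ lie in $\hat H$ when $b(H)\ge3/4$, and lie outside $\hat H$ when $pl_b(H)\le1/4$. Then, for large $n$,
$$\log|\Omega|\ge n^{k/(k+1)}/(C\log^3n),\qquad C=C(k).$$

*Proof:* Take $\gamma=1/8$ and $\varepsilon_0=1/4$ in Theorem 2. If $\Omega$ were $\hat H$ or its complement, one of the two conditions would fail, by Lemma 3. So the maximum of the product is positive whenever either condition applies. Let $T_i(b)$ be proportional to $\Pi_i(b)^j$. Since $\mathcal F$ is finite, for large $j$ these maps satisfy the assumptions of part 2. ■

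## VIII. CONCLUSIONS AND PERSPECTIVES

We measured the distance between Dempster's rule and Bayes' rule by the number of hidden states that the second needs in order to reproduce the first on one hypothesis. For a fixed number $k\ge2$ of sources, each Bayesian on a coarsening, this number is $\exp(n^{k/(k+1)+o(1)})$ in the worst case, for every fixed error $0<\varepsilon<1/2$. For arbitrary sources, its logarithm is $n^{1-\Theta(1/k)}$, in the precise sense of Theorem 1.

We have not determined the exact exponent for arbitrary sources. It lies between $1-1/(k+1)$ and $1-1/(8k)$, and it would be interesting to know whether overlapping focal elements make the problem strictly harder. Our results also concern the worst case only. They do not decide the conjecture of [8] on the optimality of relative plausibility when the error is averaged over the belief space.
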